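\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{notation}{Notation}

\title{\LARGE\bf Precision versus chattering in discontinuous integral control\\ of high relative degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a chain of $n$ integrators with a matched Lipschitz perturbation,
of which only the position is measured, with bounded noise. Two constants
describe the steady state of a controller: one for the position error, and one
for the chattering, that is, the distance between the control and the value
that cancels the perturbation. We determine the achievable pairs of constants
up to a factor polynomial in $n$. The lower bound holds for every causal
controller. It is met, within that factor, by a discontinuous integral
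controller with an infinite-dimensional differentiator. This controller has a
Lipschitz control signal, does not know the noise level, and is exact in finite
time when there is no noise. As a consequence, if the chattering constant grows
polynomially with $n$, the position constant is at least $n^{(2-o(1))n}$, and
the exponent $2$ cannot be increased. The same law holds when the position is
sampled instead of noisy.
\end{abstract}

\section{Introduction}

The plant studied in this paper is the chain of $n\ge2$ integrators
\begin{equation}\label{plant}
\dot x_1=x_2,\quad\dots,\quad \dot x_{n-1}=x_n,\qquad
\dot x_n=u+\rho(t),\qquad y=x_1+\eta(t).
\end{equation}
The perturbation $\rho$ has Lipschitz constant $L>0$, the noise $\eta$ is
measurable with $|\eta|\le N$, and only $y$ is available for control. For $n=2$
this is the tracking error of a mechanical system with a position sensor. For
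that case Moreno \cite{Mor} introduced the discontinuous integral controller,
whose simplest form is
\[
u=-k_1|x_1|^{1/3}\operatorname{sign}x_1-k_2|x_2|^{1/2}\operatorname{sign}x_2+z,
\qquad \dot z=-k_3\operatorname{sign}x_1,
\]
and combined it with a velocity observer. Without noise, it cancels $\rho$ in
finite time with a continuous control signal. One motivation in \cite{Mor} is
noise: the older alternative, a Higher Order Sliding Mode (HOSM) law for
$\dot u$, needs one more derivative of the measurement. The paper closes by
proposing an extension to higher relative degree. Such extensions now exist for
every $n$, see \cite{LHC,MM}.

Put $r=n+1$. The homogeneity of these designs leads to steady state estimates of
the form \cite{Lev03,Lev05}
\begin{equation}\label{gains}
\limsup_{t\to\infty}|x_1|\le A\,N,\qquad
\limsup_{t\to\infty}|u+\rho|\le B\,L^{n/r}N^{1/r}.
\end{equation}
If instead the position is sampled without noise with step $\tau$, they read
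\begin{equation}\label{sampled}
\limsup_{t\to\infty}|x_1|\le \nu_1L\tau^{r},\qquad
\limsup_{t\to\infty}|u+\rho|\le \nu_rL\tau .
\end{equation}
For $n=2$ the first estimate in (\ref{sampled}) is the precision anticipated in
\cite{Mor}. The second estimate in each pair measures the chattering of $u$
around the equivalent control $-\rho$. The exponents are shared by discontinuous
integral and HOSM designs. Any advantage of one design, and any price of a
higher relative degree, must therefore appear in the constants.

Optimal constants have been studied mainly for estimation or for low order.
Seeber and Haimovich \cite{SH} obtain the best worst-case accuracy of exact
differentiators of arbitrary order. In closed loop, Zapf et al.\ \cite{ZAFH}
prove $\nu_1\ge7/24$ for $n=2$ with both states sampled. We know of no result
that describes the achievable pairs $(A,B)$ for general $n$.

Here we describe them, up to a factor polynomial in $n$. The answer is a family
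of $n+1$ explicit inequalities. They are necessary for all causal controllers
and, after a polynomial change of the right-hand side, sufficient for a
discontinuous integral controller. They show that polynomial chattering forces
a position constant of at least $n^{(2-o(1))n}$. They also show that avoiding
the extra differentiation can improve the constants by a polynomial factor at
most.

The closest mathematical work is due to Kalyabin. He found the sharp constants
in the $L^2$ inequalities for intermediate derivatives on a half-line
\cite{Kal04}, which contain the cotangent products used below. He also found
the growth rate of the best Sobolev extension operator \cite{Kal02}, which is the
rate in Corollary \ref{cor}(iii). That an estimation cost and a control cost
multiply is familiar from linear $H_\infty$ theory \cite{GM}, and factorial
constants under limited authority occur in high order $\Sigma\Delta$ modulation
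\cite{DGK}. We borrow three standard tools: mirrored perturbations, as in
\cite{ZAFH}, implicit Lyapunov functions \cite{Kor,PEP}, and the intersection of
confidence intervals \cite{GN}.

Section \ref{sec:main} states and discusses the results, and Section
\ref{sec:proof} proves them. Section \ref{sec:ex} gives numerical bounds for the
mechanical case, and Section \ref{sec:con} concludes.

\begin{notation}
We write $\vartheta=\pi/(2r)$ and
\[
a_j=\prod_{i=1}^{j}\cot(i\vartheta),\qquad 0\le j\le n .
\]
Then $a_0=a_n=1$ and $a_j=a_{n-j}$. The relation $F\lesssim F'$ means
$F\le r^{c}F'$ with an absolute constant $c$. The jet of a function $w$ is
$(w,\dot w,\dots,w^{(n)})$, and components in $\mathbb R^r$ are numbered from
$0$ to $n$. Bounds on measurable functions hold almost everywhere, and
$\|\cdot\|_1$ is the norm of $L^1(0,\infty)$.
\end{notation}

\section{Limits of Discontinuous Integral Control}\label{sec:main}

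A \emph{controller} is any causal rule that produces a locally integrable $u$
from the measurements. It may be nonlinear, time varying and of infinite order.
It may also have several trajectories for the same data, as Filippov systems do.
We require only that closed loop trajectories exist, and that one given on a
bounded interval can be continued to $[0,\infty)$ for every admissible
continuation of $\rho$ and $\eta$. The controller has \emph{gains} $(A,B)$ if
(\ref{gains}) holds along every trajectory, for all admissible $\rho$ and
$\eta$.

There is an absolute constant $p$ for which the following three theorems hold
for all $n\ge2$.

\begin{theorem}\label{th:low}
Let $L,N>0$. If a controller for (\ref{plant}) has gains $(A,B)$, then
\begin{equation}\label{nec}
A^{1-j/n}B^{j/n}\ge r^{-p}a_j^2,\qquad j=0,\dots,n. \qquad\blacksquare
\end{equation}
\end{theorem}

The controller may be tuned to the values of $L$ and $N$, and it need not be
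exact. In particular, the theorem applies to the output feedback law of
\cite{Mor} and to any extension of it that measures only the position.

The square in (\ref{nec}) has a simple origin. One factor $a_j$ is the
unavoidable error in estimating the $j$th derivative. The other is the excursion
needed to remove that error from the plant. The proof exhibits one hidden motion
for which all estimation errors are nearly maximal and have the same sign, so
that their effects cannot cancel.

\begin{theorem}\label{th:up}
Suppose that $A,B>0$ satisfy
\begin{equation}\label{suf}
A^{1-j/n}B^{j/n}\ge r^{p}a_j^2,\qquad j=0,\dots,n.
\end{equation}
Then there is a gain $\mu$, depending only on $n,A,B$, such that the
discontinuous integral controller
\begin{equation}\label{ctrl}
\dot u=-\mu L\,\sigma\big(\hat X/(\mu L)\big)
\end{equation}
has gains $(A,B)$ for every $N>0$. For $N=0$ it brings $x$ and $u+\rho$ to zero
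in finite time from every initial state. Here $\sigma$ is a bounded function,
smooth except at the origin, and $\hat X$ is a causal estimate of the jet of
$x_1$. Neither depends on $N$. \hfill$\blacksquare$
\end{theorem}

The control signal of (\ref{ctrl}) is Lipschitz. The estimate $\hat X$ comes
from linear filters running at all time scales, so the controller is not of
finite order. Since $\hat X$ includes $x_1^{(n)}$, the law (\ref{ctrl}) is of
the type that \cite{Mor} avoids because of noise. Nevertheless, if any
controller has gains $(A,B)$, then (\ref{ctrl}) can be tuned to have gains
$(r^{2p}A,r^{2p}B)$.

Sampling obeys the same inequalities, up to a factor $2\pi$ in the time scale.

\begin{theorem}\label{th:samp}
Suppose that the only measurements are the samples $x_1(k\tau)$, $k\ge0$.
\begin{itemize}
\item[(a)] If a controller guarantees (\ref{sampled}) for all admissible $\rho$,
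then $A=1+(2\pi)^r\nu_1$ and $B=1+2\pi\nu_r$ satisfy (\ref{nec}).
\item[(b)] If $A=\nu_1$ and $B=\nu_r$ satisfy (\ref{suf}), then some controller
with a Lipschitz control signal guarantees (\ref{sampled}).
\hfill$\blacksquare$
\end{itemize}
\end{theorem}

Part (a) covers every kind of hold. In part (b) the control varies between the
samples.

Let $A_n(B)$ be the infimum of all $A$ for which some controller has gains
$(A,B)$. By scaling, it does not depend on $L$ and $N$.

\begin{corollary}\label{cor}
The following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] For each $\kappa>0$ there is $c>0$ such that a controller with gains
$(A,B)$, and with either $B\le n^\kappa$ or $|\dot u|\le n^\kappa L$, has
\[
A\ge\Big(\frac{c\,n}{\log n}\Big)^{2n}.
\]
Under position sampling, $\nu_r\le n^\kappa$ forces the same bound on $\nu_1$.
Conversely, the pair $B=r^{p+1}$, $A=B\,(4r/(\pi\log r))^{2n}$ is achievable,
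both as $(A,B)$ and as $(\nu_1,\nu_r)$.
\item[(ii)] If $\log B/\log n\to\infty$ and $\log B/n\to0$, then
\[
A_n(B)=\Big[\Big(\frac4\pi+o(1)\Big)\frac{n}{\log B}\Big]^{2n}.
\]
\item[(iii)] The infimum of $\max(A,B)$ over all controllers is
$e^{4Gn/\pi}n^{O(1)}$, where $G=\int_0^{\pi/4}\log\cot t\,dt$ is Catalan's
constant. \hfill$\blacksquare$
\end{itemize}
\end{corollary}

\section{Hidden motions and a Lyapunov function for the closed loop}
\label{sec:proof}

Both bounds are built from the Butterworth polynomial
$\Pi(s)=\sum_{i=0}^r b_is^i$, the monic Hurwitz polynomial with
$\Pi(s)\Pi(-s)=1+(-1)^rs^{2r}$. Its roots have real part at most
$-\sin\vartheta\le-1/r$, and its coefficients are given by \cite{Wei}
\[
b_0=1,\qquad \frac{b_{i+1}}{b_i}=\frac{\cos(i\vartheta)}{\sin((i+1)\vartheta)} .
\]
These ratios decrease with $i$, and $b_i=b_{r-i}$. For $0\le j\le n$ we have
$b_j=a_j/\cos(j\vartheta)$ and $b_{j+1}=a_j/\sin((j+1)\vartheta)$. Hence
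\begin{equation}\label{ab}
a_j\le b_j\le ra_j,\qquad a_j\le b_{j+1}\le ra_j .
\end{equation}

\begin{lemma}\label{lem:ker}
Let $\gamma=1/(4r^2)$. For $0\le j\le n$, let $w_j$ be the solution of
$\Pi(d/dt)w=0$ whose jet at $0$ is the $j$th unit vector. Then
\[
\int_0^\infty e^{2\gamma t}\big(w_j^2+(w_j^{(r)})^2\big)\,dt\lesssim a_j^2,
\qquad \|w_j\|_1+\|w_j^{(r)}\|_1\lesssim a_j .
\]
\end{lemma}

\begin{IEEEproof}
Split $\Pi=\Pi^-+\Pi^+$ into the terms of degree at most $j$ and those of degree
greater than $j$. The Laplace transforms of $w_j$ and $w_j^{(r)}$ are
\begin{equation}\label{lap}
\frac{\Pi^+(s)}{s^{j+1}\Pi(s)}\qquad\text{and}\qquad
-\frac{s^r\,\Pi^-(s)}{s^{j+1}\Pi(s)} .
\end{equation}
Let $s=-\gamma+i\omega$. Every root is at distance at least $1/r$ from
$i\omega$, so
\[
|\Pi(s)|\ge(1-\gamma r)^r|\Pi(i\omega)|\ge\tfrac34\max(1,|\omega|)^r
\ge\tfrac12\max(1,|s|)^r .
\]
The numbers $\beta_i=b_i|s|^i$ have decreasing ratios. Put
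$\beta=\min(\beta_j,\beta_{j+1})$.

If $\beta_{j+1}\le\beta_j$, then $\beta_i\le\beta$ for all $i>j$, so
$|\Pi^+|\le r\beta$ and $|s|^r\le\beta$. Otherwise $\beta_i\le\beta$ for all
$i\le j$, so $|\Pi^-|\le r\beta$ and $1\le\beta$. Since
$\Pi^+/\Pi+\Pi^-/\Pi=1$, in both cases
\[
|\Pi^+/\Pi|\le3r\beta,\qquad |s^r\Pi^-/\Pi|\le3r\beta .
\]
By (\ref{ab}), both functions in (\ref{lap}) are therefore bounded by
$3r\min(b_j/|s|,b_{j+1})\le3r^2a_j\min(1,1/|\omega|)$. Plancherel's theorem gives
the first estimate, and the Cauchy--Schwarz inequality gives the second.
\end{IEEEproof}

We will also use integration by parts in the form
\begin{equation}\label{lag}
\int_0^\infty\big(f^{(m)}K-(-1)^mfK^{(m)}\big)\,dt
=-\sum_{i=0}^{m-1}(-1)^{m-1-i}f^{(i)}(0)\,K^{(m-1-i)}(0).
\end{equation}
It is valid if the derivatives of $K$ decay exponentially, $f^{(m-1)}$ is
locally absolutely continuous, and $f,\dots,f^{(m)}$ grow at most polynomially.

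\subsection{Proof of Theorem \ref{th:low}}

Let $W$ be a function on $[-T_0,0]$ that vanishes near $-T_0$ and whose $n$th
derivative is $L$-Lipschitz. In the noisy case, we call $W$ \emph{hidden} if
$|W|\le N$. In the sampled case, we call it hidden if $T_0\in\tau\mathbb Z$ and
$W$ vanishes on $\tau\mathbb Z$.

\begin{lemma}\label{lem:hid}
Suppose that a controller guarantees $\limsup|x_1|<Y$ and
$\limsup|u+\rho|<U$. Then every hidden $W$ has an extension $\Delta$ to
$[-T_0,\infty)$, with $\Delta^{(n-1)}$ locally absolutely continuous, such that
$|\Delta|\le Y$ and $|\Delta^{(n)}|\le U$.
\end{lemma}

\begin{IEEEproof}
Suppose that $W$ has no such extension. Take a trajectory on $[0,t_k]$, where
$t_k$ is a sampling instant in the sampled case. Continue it up to
$t_k'=t_k+T_0$ with constant $\rho$ and zero noise. On $[t_k,t_k']$ make the
replacement
\[
x_1\to x_1\pm W(t-t_k'),\qquad \rho\to\rho\pm W^{(n)}(t-t_k'),
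\]
and in the noisy case also $\eta\to\mp W(t-t_k')$. The new data are admissible
and the measurements are unchanged. With the same control, we thus obtain two
closed loop trajectories. Continue each to infinity with constant $\rho$ and
zero noise.

Half the difference of their positions is a time shift of an extension of $W$.
Its $n$th derivative is half the difference of their values of $u+\rho$. So one
of the two trajectories violates $|x_1|\le Y$ or $|u+\rho|\le U$ on a set of
positive measure in some interval $[t_k,t_{k+1}]$ with $t_{k+1}>t_k'$. Keep that
trajectory up to $t_{k+1}$ and repeat. The result is one trajectory that
violates the bounds at arbitrarily large times, a contradiction.
\end{IEEEproof}

The hidden motion is obtained from $\varphi=-w_0^{(r)}$. By (\ref{lap}) its
Laplace transform is
\[
\frac{s^n}{\Pi(s)}=\frac{s^n\,\Pi(-s)}{1+(-1)^rs^{2r}}
=\sum_{i=0}^r(-1)^ib_is^{-i-1}+O(s^{-2r-1}),\qquad s\to\infty .
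\]
Therefore
\begin{equation}\label{jet}
\varphi^{(i)}(0)=(-1)^ib_i,\qquad 0\le i\le r .
\end{equation}
Comparing initial values gives $\dot w_0=-w_n$, and the factorization of
$1+(-1)^rs^{2r}$ gives $w_0^{(2r)}=-(-1)^rw_0$. Thus $\dot\varphi=w_n^{(r)}$,
$\varphi^{(r)}=\pm w_0$ and $\varphi^{(r+1)}=\pm w_n$. By Lemma \ref{lem:ker},
\[
M:=\max\big(\|\dot\varphi\|_1,\|\varphi^{(r)}\|_1,\|\varphi^{(r+1)}\|_1\big)
\lesssim1 .
\]
In particular $|\varphi|\le M$ and $|\varphi^{(r)}|\le M$ on $[0,\infty)$. Define
\[
W_0(t)=\frac{\varphi(-t)}{4M},\qquad t\le0 .
\]
Then $|W_0|\le\frac14$, $|W_0^{(r)}|\le\frac14$ and $W_0^{(i)}(0)=b_i/(4M)$.

\begin{lemma}\label{lem:exc}
Let $\Delta$ coincide with $W_0$ on some interval $[-\delta,0]$, $\delta>0$.
Suppose that on $[-\delta,\infty)$ the function $\Delta^{(n-1)}$ is locally
absolutely continuous, $|\Delta|\le Y$ and $|\Delta^{(n)}|\le U$. Then
$a_j^2\lesssim Y^{1-j/n}U^{j/n}$ for $0\le j\le n$.
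\end{lemma}

\begin{IEEEproof}
Letting $t\uparrow0$ gives $U\ge b_n/(4M)$, which is the case $j=n$. Put
$\omega=(U/Y)^{1/n}$. Apply (\ref{lag}) with $m=n$, $f=\Delta$ and
$K(t)=-\dot\varphi(\omega t)$. By (\ref{jet}),
$K^{(l)}(0)=(-1)^l\omega^lb_{l+1}$, so all terms of the sum have the same sign.
Hence
\[
\frac1{4M}\sum_{j=0}^{n-1}b_jb_{n-j}\,\omega^{n-1-j}
\le\frac{UM}{\omega}+\frac{Y\omega^nM}{\omega}=2MY\omega^{n-1}.
\]
By (\ref{ab}), $b_jb_{n-j}=b_jb_{j+1}\ge a_j^2$. It follows that
$a_j^2\le8M^2Y\omega^j$ for $j<n$.
\end{IEEEproof}

To prove the theorem, rescale position and time so that $L=N=1$. All derivatives
of $W_0$ tend to zero at $-\infty$. Multiplying $W_0$ by a fixed smooth step,
placed far enough in the past, therefore gives a hidden function. Apply Lemmas
\ref{lem:hid} and \ref{lem:exc}, and let $Y\downarrow A$ and $U\downarrow B$.
This proves (\ref{nec}). \hfill$\blacksquare$

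\subsection{Proof of Theorem \ref{th:up}}

Let $X$ be the jet of $x_1$, so that $X_n=u+\rho$. Put $h_*=(N/L)^{1/r}$.

\emph{The estimate $\hat X$.} Let $x_u$ be the solution of $x_u^{(n)}=u$ with zero
initial conditions. The function $f=x_1-x_u$ satisfies $|f^{(r)}|\le L$, and
$g=y-x_u=f+\eta$ is known to the controller. Neither $f$ nor $g$ depends on $u$.

Cut off the functions $w_{n-i}$ smoothly, far enough from the origin. By Lemma
\ref{lem:ker} we obtain $T=T(r)$ and kernels $K_i$ supported in $[0,T]$, equal to
$w_{n-i}$ near $0$, with
\[
c_i:=\|K_i\|_1+\|K_i^{(r)}\|_1\lesssim a_i .
\]
For $0<h\le t/T$, formula (\ref{lag}) with $m=r$ gives
\begin{equation}\label{filt}
h^if^{(i)}(t)=h^r\int_0^Tf^{(r)}(t-h\theta)K_i(\theta)\,d\theta
-\int_0^Tf(t-h\theta)K_i^{(r)}(\theta)\,d\theta .
\end{equation}
Let $I_i(t,h)$ be the closed interval with centre
$-h^{-i}\int_0^Tg(t-h\theta)K_i^{(r)}(\theta)\,d\theta$ and radius
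$c_iLh^{r-i}$. By (\ref{filt}), it contains $f^{(i)}(t)$ whenever $h\ge h_*$.

Let $\hat h$ be the infimum of those $h>0$ for which the intervals $I_i(t,h')$,
$h\le h'\le t/T$, have a common point. By compactness, the intervals with
$\hat h<h'\le t/T$ also have a common point. Let $\hat f_i(t)$ be the midpoint of
their intersection, and set
\[
\hat X_i=\hat f_i+x_u^{(i)},\qquad 0\le i\le n .
\]
The intervals depend continuously on $(t,h)$, so $\hat f_i$ is measurable.

If $t>Th_*$, then $\hat h\le h_*$. Thus $\hat f_i(t)$ and $f^{(i)}(t)$ both
belong to $I_i(t,h)$ for all $h\in(h_*,t/T]$. The error $E=\hat X-X$ does not
depend on $u$, and it satisfies
\begin{equation}\label{err}
|E_i(t)|\le2c_iLh_*^{r-i},\qquad t>Th_* .
\end{equation}
In particular, $E(t)=0$ for all $t>0$ if $N=0$.

\emph{The function $\sigma$.} Define a norm on $\mathbb R^r$ by
\[
\|\xi\|^2=\xi^\top P\xi=\min\int_0^\infty e^{2\gamma t}\big(w^2+(w^{(r)})^2\big)\,dt,
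\]
where the minimum is over all $w$ with jet $\xi$ at $0$. Let $J$ be the shift
matrix of the chain, $(J\xi)_i=\xi_{i+1}$ with $(J\xi)_n=0$, and let $e$ be the
last unit vector. This is a standard linear quadratic problem for the pair
$(J+\gamma I,e)$. The matrix $P$ is positive definite, and its Riccati equation
reads
\begin{equation}\label{ric}
2\xi^\top PJ\xi=(e^\top P\xi)^2-\xi_0^2-2\gamma\|\xi\|^2 .
\end{equation}
We also have
\begin{equation}\label{Pb}
P_{ii}\lesssim a_i^2,\qquad |\xi_i|\lesssim a_i\|\xi\| .
\end{equation}
The first bound is Lemma \ref{lem:ker}. For the second, apply (\ref{lag}) to the
minimizer with $m=r$ and $K=w_{n-i}$, and use the Cauchy--Schwarz inequality and
Lemma \ref{lem:ker}.

Let $D_h=\operatorname{diag}(h^r,\dots,h)$ and
$\Gamma=\operatorname{diag}(r,\dots,1)$. A change of variables gives
\begin{equation}\label{mono}
h\,\|D_h^{-1}\xi\|^2=\min\int_0^\infty e^{2\gamma t/h}
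\big(h^{-2r}w^2+(w^{(r)})^2\big)\,dt ,
\end{equation}
with the same constraint on $w$. This quantity is nonincreasing in $h$.
Differentiating at $h=1$ shows that $R:=P\Gamma+\Gamma P\ge P$. The eigenvalues
of $P^{-1}R$ are therefore positive, and their sum is
$2\operatorname{tr}\Gamma=r(r+1)$. Hence
\begin{equation}\label{R}
P\le R\le2r^2P .
\end{equation}

For $Z\ne0$, let $V(Z)$ be the unique $h>0$ with $\|D_h^{-1}Z\|=1$, and put
$V(0)=0$. The function $V$ is continuous, and it is smooth for $Z\neq0$. Define
\[
\xi=D_{V(Z)}^{-1}Z,\qquad \sigma(Z)=e^\top P\xi .
\]
Then $|\sigma|\le\sqrt{P_{nn}}$. At the origin, $\sigma$ takes its Filippov
value, the interval $[-\sqrt{P_{nn}},\sqrt{P_{nn}}]$.

Suppose that $Z\ne0$ moves with velocity $Z'$, and put $\zeta=D_V^{-1}Z'$. Then
$\xi'=\zeta-(V'/V)\Gamma\xi$. Since $\|\xi\|=1$,
\begin{equation}\label{dV}
\frac{V'}{V}=\frac{2\xi^\top P\zeta}{\xi^\top R\xi},\qquad\text{so that}\qquad
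\Big|\frac{V'}{V}\Big|\le2\|\zeta\| .
\end{equation}
Because $\Gamma e=e$, we have $e^\top P\Gamma\xi=e^\top R\xi-\sigma$. Moreover,
$|e^\top R\xi|\le2r^2\sqrt{P_{nn}}$ by (\ref{R}). As $P_{nn}\lesssim1$, we get
\begin{equation}\label{ds}
|\sigma'|=\Big|e^\top P\zeta-\frac{V'}{V}\,e^\top P\Gamma\xi\Big|
\le\Lambda\|\zeta\|,\qquad\text{with } 1\le\Lambda\lesssim1 .
\end{equation}

\emph{The closed loop.} With $Z=X/(\mu L)$ and $\tilde E=E/(\mu L)$, the plant
(\ref{plant}) under (\ref{ctrl}) becomes
\[
\dot Z=JZ+e\Big(-\sigma\big(Z+\tilde E(t)\big)+\frac{\dot\rho}{\mu L}\Big).
\]
This inclusion is measurable in $t$, upper semicontinuous in $Z$, convex valued
and of linear growth. Its solutions therefore exist for all time \cite{Fil}.

Put $d=\sigma(Z)-\sigma(Z+\tilde E)+\dot\rho/(\mu L)$. We have
$D_V^{-1}J=V^{-1}JD_V^{-1}$ and $D_V^{-1}e=V^{-1}e$. For $Z\ne0$, equations
(\ref{dV}) and (\ref{ric}) then give
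\[
(\xi^\top R\xi)\,\dot V=-2\gamma-\xi_0^2-\sigma(Z)^2+2\sigma(Z)d\le-2\gamma+d^2 .
\]
Since $\sqrt\gamma=1/(2r)$, it follows from (\ref{R}) that
\begin{equation}\label{dec}
|d|\le\frac1{2r}\quad\Longrightarrow\quad\dot V\le-\frac{\gamma}{2r^2}.
\end{equation}
Assume $\mu\ge4r$. If $N=0$, then $|d|\le1/(4r)$ whenever $Z\neq0$. Hence $Z$
reaches zero in finite time and stays there.

Now let $N>0$. Take $\lambda>0$, and put $H=\lambda h_*$ and
$\varepsilon=1/(4r\Lambda)$. By (\ref{err}) and (\ref{Pb}), for $t>Th_*$,
\begin{equation}\label{Eb}
\|D_H^{-1}\tilde E\|\le\sum_{i=0}^n\frac{2c_i\sqrt{P_{ii}}}{\mu\lambda^{r-i}}
\lesssim\max_i\frac{a_i^2}{\mu\lambda^{r-i}} .
\end{equation}
Suppose that $\|D_H^{-1}\tilde E\|\le\varepsilon$ and
$V(Z)\ge(1+\varepsilon)^2H$. The monotonicity of (\ref{mono}) gives
$\|D_H^{-1}Z\|\ge1+\varepsilon$. So $V\ge H$ on the whole segment from $Z$ to
$Z+\tilde E$, and there $\|D_V^{-1}\tilde E\|\le\varepsilon$. By (\ref{ds}),
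$\sigma$ changes by at most $1/(4r)$ along this segment, and (\ref{dec}) applies.

Consequently $V\le(1+\varepsilon)^2H$ after a finite time. We have
$(1+\varepsilon)^{2r}\le2$ and $a_0=a_n=1$, so (\ref{Pb}) gives
\[
|x_1|=\mu LV^r|\xi_0|\lesssim\mu\lambda^rN,\qquad
|u+\rho|=\mu LV|\xi_n|\lesssim\mu\lambda\,L^{n/r}N^{1/r}.
\]
Together with (\ref{Eb}), this shows that there is an absolute constant $q\ge0$
with the following property. If
\begin{equation}\label{tune}
\mu\ge4r\qquad\text{and}\qquad\mu\lambda^{r-i}\ge r^qa_i^2\quad(0\le i\le n),
\end{equation}
then (\ref{ctrl}) has gains $(r^q\mu\lambda^r,\,r^q\mu\lambda)$.

Finally, let (\ref{suf}) hold with $p\ge2q+5$, and choose
\[
\lambda=\min\{(A/B)^{1/n},r^2\},\qquad \mu=r^{-q}B/\lambda .
\]
Then $r^q\mu\lambda=B$ and $r^q\mu\lambda^r\le A$. The case $j=n$ of (\ref{suf})
says $B\ge r^p$, so $\mu\ge r^3\ge4r$. It remains to check
$B\lambda^{n-i}\ge r^{2q}a_i^2$. If $\lambda=(A/B)^{1/n}$, this follows from
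(\ref{suf}). If $\lambda=r^2$, it follows from $B\ge r^p$ and
$a_i=a_{n-i}\le r^{n-i}$. Thus (\ref{tune}) holds. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:samp}}

(a) Rescale so that $L=1$ and $\tau=2\pi$. The two bounds in (\ref{sampled})
become $(2\pi)^r\nu_1$ and $2\pi\nu_r$. We subtract from $W_0$ an interpolant of
its samples, namely
\[
\psi(t)=\sum_{k\ge0}W_0(-2\pi k)\,\chi(t+2\pi k),\qquad
\chi(t)=\Big(\frac{\sin(t/2)}{t/2}\Big)^2 .
\]
The translates of $\chi$ by $2\pi\mathbb Z$ are nonnegative and sum to one, so
$|\psi|\le\frac14$. The spectrum of $\psi$ lies in $[-1,1]$, so Bernstein's
inequality gives $|\psi^{(i)}|\le\frac14$ on $\mathbb R$ for every $i$. The
coefficients are summable, so all derivatives of $\psi$ tend to zero at
$-\infty$.

The function $W_0-\psi$ vanishes at the points $-2\pi k$, $k\ge0$, and its $r$th
derivative is at most $\frac12$ in modulus. After a smooth cutoff in the remote
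past it is hidden. Lemma \ref{lem:hid} gives an extension $\Delta$ with
$|\Delta|\le(2\pi)^r\nu_1+\frac12$ and $|\Delta^{(n)}|\le2\pi\nu_r+\frac12$. Now
apply Lemma \ref{lem:exc} to $\Delta+\psi$.

(b) The samples of $f=x_1-x_u$ are known. For $t\ge n\tau$, let $g(t)$ be the
value at $t$ of the polynomial of degree at most $n$ that interpolates the last
$r$ samples. The interpolation remainder gives
\[
|g(t)-f(t)|\le\frac{L}{r!}\prod_{i=1}^r(i\tau)=L\tau^r .
\]
Start the controller of Theorem \ref{th:up} at time $n\tau$ with this $g$. For
$N=L\tau^r$, the estimates (\ref{gains}) are exactly (\ref{sampled}).
\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}

With $m=n-j$, conditions (\ref{nec}) and (\ref{suf}) read
\begin{equation}\label{re}
B\ge r^{\mp p},\qquad (A/B)^{1/n}\ge\big(r^{\mp p}a_m^2/B\big)^{1/m}
\quad(1\le m\le n).
\end{equation}
From $(\cos t)/t\le\cot t\le1/t$ we obtain
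\begin{equation}\label{am}
\frac{\cos^m(m\vartheta)}{\vartheta^m\,m!}\le a_m\le\frac1{\vartheta^m\,m!}
\le\Big(\frac{e}{m\vartheta}\Big)^m ,
\end{equation}
where $e$ now denotes Euler's number. Let $B=r^pe^\ell$ with $\ell>0$. Using
$ze^{1-z}\le1$ with $z=\ell/(2m)$, we find
$(r^pa_m^2/B)^{1/m}\le(2/(\ell\vartheta))^2$ for every $m$. So (\ref{suf}) holds
for
\[
A=B\Big(\frac{4r}{\pi\ell}\Big)^{2n}.
\]
This proves the converse in (i) and the upper bound in (ii).

For the lower bound in (ii), take $m=\lceil\frac12\log B\rceil$ in (\ref{re}).
Then $r^{p/m}\to1$, $B^{1/m}\to e^2$ and $B^{1/n}\to1$. By (\ref{am}) and
Stirling's formula, $a_m^{1/m}\sim e/(m\vartheta)$. Hence
$A^{1/n}\ge(1-o(1))(m\vartheta)^{-2}$, as claimed.

For (i), suppose first that $B\le n^\kappa$. We may increase $B$ to $n^\kappa$
and take $m=\lceil\log n\rceil$. Then $(r^pB)^{1/m}$ is bounded, and (\ref{re})
and (\ref{am}) give $A^{1/n}\ge(cn/\log n)^2$. This argument uses only
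(\ref{nec}). By Theorem \ref{th:samp}(a) it also applies to $\nu_1$, with a
smaller $c$.

Suppose next that $|\dot u|\le n^\kappa L$. We may assume $A\le n^{2n}$. Use
(\ref{filt}) with $x_1$ in place of $f$, $i=n$ and $h=n^2h_*$. It gives
$\limsup|u+\rho|\lesssim n^\kappa Lh_*$, so we are in the previous case.

For (iii), Theorems \ref{th:low} and \ref{th:up} place the infimum between
$r^{-p}\max_ja_j^2$ and $r^p\max_ja_j^2$. The maximum is attained at
$j=\lfloor r/2\rfloor$. Comparing the monotone sum $\sum_i\log\cot(i\vartheta)$
with an integral gives $\log a_{\lfloor r/2\rfloor}=2Gr/\pi+O(\log r)$.
\hfill$\blacksquare$

\section{Mechanical Example}\label{sec:ex}

We have not optimized $p$, so the theorems are informative mainly for large $n$.
For the mechanical case $n=2$, Lemma \ref{lem:hid} gives numerical bounds
directly.

Let $L=N=1$. Take $Q(z)=4z^3-3z$ on $[-\frac12,1]$, and continue it to the left
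by even reflection at $z=-\frac12,-\frac32,\dots$. This is Matorin's extremal
spline \cite{Mat}. It is of class $C^2$, with $|Q|\le1$ and $|Q'''|=24$. The
function $W(t)=Q(1+24^{-1/3}t)$, $t\le0$, therefore has $|W|\le1$ and
$|W^{(3)}|\le1$, and
\[
W(0)=1,\qquad \dot W(0)=9\cdot24^{-1/3},\qquad \ddot W(0)=24^{1/3}.
\]
After multiplication by a constant slightly below one and by a slowly varying
cutoff, $W$ is hidden. An extension with $|\ddot\Delta|\le U$ reaches at least
the value $\Delta(0)+\dot\Delta(0)^2/(2U)$. Passing to the limit, we find that
every controller satisfies
\[
B\ge24^{1/3}>2.88,\qquad (A-1)B\ge\tfrac{81}{2}\,24^{-2/3}>4.86 .
\]
We do not claim that these two bounds are attained.

The perturbation in the pendulum example of \cite{Mor} has $L=0.4$. With
position noise $N=10^{-3}$, no controller can guarantee a residual acceleration
below $0.15$ for all perturbations with this Lipschitz constant, whether or not
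it estimates the acceleration.

\section{Conclusion}\label{sec:con}

Discontinuous integral control extends to every relative degree, but its
precision constants deteriorate in a way that no design can avoid. With noisy
position measurements, the achievable constants are described up to a polynomial
factor by the inequalities $A^{1-j/n}B^{j/n}\ge a_j^2$. With noisy or sampled
position, polynomial chattering forces a position constant of at least
$n^{(2-o(1))n}$. The matching controller is exact and ignores the noise level,
but its differentiator has infinite order. We have not determined whether a
finite order exact controller, such as an extension of \cite{Mor}, can also come
within a polynomial factor of the bound.

\end{document}
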